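\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{A Short Convergence Proof for\\ Accelerated Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Preference Optimization (APO) adds a momentum step to iterative
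Direct Preference Optimization (DPO). He, Yuan and Gu bound its sub-optimality
gap by $\tilde O((1-\alpha)\beta/T)$ plus a statistical error. They analyze a
noiseless policy, bound its total variation distance to the learned policy,
and invoke a general theorem on maximum likelihood. We give a short,
self-contained proof. Draw one response from each of the two policies. An
exponential reweighting by the accumulated reward error exchanges their laws,
and Jensen's inequality turns this identity into both terms of the bound at
once. The statistical term comes out as an average over the iterations, which
improves on the original. The same identity gives convergence in total
variation. We also repair two defects of the original statement, and show in
what sense it holds as printed.
\end{abstract}

\section{Introduction}

DPO \citep{rafailov} aligns a language model by fitting its log-probability
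ratios to pairwise preferences. Iterative DPO repeats the fit on fresh
responses, with the latest model as the reference. \citet{he} proposed APO,
which extrapolates by a parameter $\alpha$ after every fit. Their main theorem
bounds the sub-optimality gap of the last iterate by an optimization error
$\tilde O((1-\alpha)\beta/T)$ and a statistical error of order $N^{-1/2}$.
Here $T$ is the horizon, $\beta$ the regularization parameter and $N$ the
batch size.

After unrolling the iteration, their proof has three parts. The first bounds
the gap of a noiseless policy, using the convexity of $z\log z$ and the
maximization of an auxiliary function. The second compares the learned policy
with the noiseless one in total variation (TV), using a scalar inequality, two
second moments and a product of two Kullback--Leibler (KL) divergences. The
third imports a maximum likelihood theorem of \citet{flambe}. This leads us to
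ask:
\begin{center}
Can the gap be bounded directly, without measuring a distance between policies?
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We replace the first two parts by one identity, \eqref{eq:key}, and one
use of Jensen's inequality. We replace the third by Markov's inequality and a
union bound. The complete proof consists of Appendices~\ref{app:dynamics},
\ref{app:main} and~\ref{app:lemma}, and cites no other result.
\item The resulting bound (Theorem~\ref{thm:main}) has explicit constants. It
removes a factor $(T+1)/(\beta(1-\alpha))$ from the statistical error, and it
implies the bound in its original form. The companion theorem on TV distance
follows from the same identity (Theorem~\ref{thm:tv}).
\item We repair two points in the original statement. Its assumptions, read
literally, force all responses to a prompt to have equal reward, so we work
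under weaker ones. Its coverage coefficient is printed with one response
variable, whereas its proof needs two. Proposition~\ref{prop:printed} recovers
the printed statement under the printed assumptions. Under our weaker
assumptions it shows that the printed coefficient is valid for large $N$, and
for every $N$ at the price of a $\beta$-dependent constant that cannot be
dropped.
\end{itemize}

\paragraph{Notation.}
We write $[T]=\{0,\dots,T\}$, $\sigma(s)=1/(1+e^{-s})$ and
$\|h\|_\mu=(\EE_\mu h^2)^{1/2}$. For a function $f$ of a prompt and a
response, let
\[
\partial f(x,y,y')=f(x,y)-f(x,y').
\]
Terms that depend only on $x$, such as log-partition functions, vanish under
$\partial$. As in the proofs of \citet{he}, $O(\cdot)$ may hide dependence on
the boundedness constant $R$, and $\tilde O(\cdot)$ also hides logarithmic
factors.

\section{Preliminaries}

Prompts are drawn from a distribution $\rho$ on a finite set $\cX$. Responses
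lie in a finite or countable set $\cY$. A policy $\pi$ assigns to each prompt
a distribution $\pi(\cdot|x)$ on $\cY$. The policies handled by the algorithm
have full support, so that the log-ratios in its loss are defined. Preferences
follow the model of \citet{bt}:
\[
\mathbb{P}(y\succ y'|x)=\sigma\big(\partial r^*(x,y,y')\big).
\]
The latent reward $r^*$ takes values in $[-1,1]$, as in the proofs of
\citet{he}. The optimal policy $\pi^*$ returns a maximizer $y_x^*$ of
$r^*(x,\cdot)$. Given a reference policy $\piref$, we set
\[
g(x,y)=r^*(x,y_x^*)-r^*(x,y),\qquad
\Gap(\pi)=\EE_{x\sim\rho,\,y\sim\pi(\cdot|x)}\,g(x,y),\qquad
L=\EE_{x\sim\rho}\log\frac{1}{\piref(y_x^*|x)}.
\]

\section{Accelerated Preference Optimization}

We recall the algorithm of \citet{he} with the DPO loss. Fix a finite policy
class $\Pi$, $\beta>0$ and $\alpha\in[0,1)$, and start from
$\pi_0=\hat\pi_0=\piref$. Iteration $t\in[T]$ has three steps.
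\begin{enumerate}[leftmargin=*]
\item Draw $N$ independent triples from
$\mu_t(x,y,y')=\rho(x)\pi_t(y|x)\pi_t(y'|x)$. Query a preference for each, and
record it with the winner first as $z_i=(x_i,y_i^w,y_i^l)$.
\item With $r_\pi=\beta\log(\pi/\pi_t)$, choose any
\[
\hat\pi_{t+1}\in\arg\min_{\pi\in\Pi}\;
-\sum_{i=1}^N\log\sigma\big(\partial r_\pi(z_i)\big).
\]
Denote the fitted reward by $r_t=\beta\log(\hat\pi_{t+1}/\pi_t)$.
\item Extrapolate:
$\pi_{t+1}\propto\hat\pi_{t+1}\,(\hat\pi_{t+1}/\hat\pi_t)^\alpha$, normalized
for each prompt.
\end{enumerate}
The output is $\hat\pi_{T+1}$. Iterative DPO is the case $\alpha=0$.

\section{Theoretical Analysis}

We first record the closed form of the output. It is due to \citet{he}, and we
reprove it in Appendix~\ref{app:dynamics}. Define
\[
\eta_t=\frac{1+\alpha+\dots+\alpha^{T-t}}{\beta},\qquad
\gamma=\sum_{t=0}^T\eta_t .
\]

\begin{theorem}[Dynamics]\label{thm:dynamics}
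The output of APO satisfies
$\hat\pi_{T+1}\propto\piref\exp\big(\sum_{t=0}^T\eta_tr_t\big)$.
\end{theorem}

With exact rewards, the output would therefore be the noiseless policy
$\pi^*_{T+1}\propto\piref\,e^{\gamma r^*}$. To control the fitted rewards we
use two conditions on an iteration $t$.

\begin{assumption}[Realizability at $\pi_t$]\label{as:real}
The policy proportional to $\pi_t\,e^{r^*/\beta}$ lies in $\Pi$.
\end{assumption}

\begin{assumption}[Boundedness at $\pi_t$]\label{as:bound}
Every $\pi\in\Pi$ satisfies $|\beta\log(\pi/\pi_t)|\le R$ on $\cX\times\cY$.
\end{assumption}

Let $\cA$ be the event that both conditions hold at every $t\in[T]$.
\citet{he} take the iterates $\pi_t$ to lie in $\Pi$ and impose both
conditions at every member of $\Pi$. Under their hypotheses, $\cA$ thus always
occurs. We measure coverage by
\begin{equation}\label{eq:kappa}
\bar\kappa_t=\sup_{x,y,y'}
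\frac{\pi^*_{T+1}(y|x)\,\hat\pi_{T+1}(y'|x)}{\pi_t(y|x)\,\pi_t(y'|x)},
\end{equation}
and for $\delta\in(0,1)$ we put
\[
\varepsilon=8e^{2R}\sqrt{\frac{\log\big((T+1)|\Pi|/\delta\big)}{N}},\qquad
S=\frac{\varepsilon}{\beta(1-\alpha)}\sqrt{(T+1)\sum_{t=0}^T\bar\kappa_t}.
\]

\begin{theorem}[Sub-optimality gap]\label{thm:main}
Outside an event of probability at most $\delta$, the following holds on $\cA$:
\begin{equation}\label{eq:sharp}
\Gap(\hat\pi_{T+1})\le\frac{L}{\gamma}
+\varepsilon\sum_{t=0}^T\frac{\eta_t}{\gamma}\sqrt{\bar\kappa_t}.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\Gap(\hat\pi_{T+1})\le
\frac{2(L+2)\beta}{T+1}\Big(1-\alpha+\frac1{T+1}\Big)+S .
\end{equation}
\end{theorem}

\begin{remark}
Once $T\ge1/(1-\alpha)$, the bound \eqref{eq:main} reads
\begin{equation}\label{eq:original}
\Gap(\hat\pi_{T+1})\le\tilde O\bigg(\frac{(1-\alpha)\beta}{T}\bigg)
+O\Bigg(\sqrt{\frac{(T+1)\sum_{t=0}^T\bar\kappa_t\cdot\log(T|\Pi|/\delta)}
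{N\beta^2(1-\alpha)^2}}\Bigg).
\end{equation}
This is the bound of \citet{he}; their coverage coefficient is treated in
Proposition~\ref{prop:printed}. Their step $1/\gamma=O((1-\alpha)\beta/T)$
also needs $T$ to be at least of order $1/(1-\alpha)$, because
$\gamma\le(T+1)(T+2)/(2\beta)$ for every $\alpha$.

The proof shows that $\eta_t/\gamma\le2/(T+1)$. The statistical term of
\eqref{eq:sharp} is therefore at most
$\frac{2\varepsilon}{T+1}\sum_t\sqrt{\bar\kappa_t}
\le\frac{2\beta(1-\alpha)}{T+1}S$. Up to a factor of two, momentum can enlarge
this term only through the coverage coefficients.
\end{remark}

For convergence to $\pi^*$ itself, we add the same separation condition as
\citet{he}.

\begin{assumption}[Minimal sub-optimality gap]\label{as:gap}
There is $\Delta>0$ such that $g(x,y)\ge\Delta$ whenever $y\ne y_x^*$.
\end{assumption}

\begin{theorem}[TV distance]\label{thm:tv}
Suppose that Assumption~\ref{as:gap} holds. Outside the exceptional event of
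Theorem~\ref{thm:main}, on $\cA$,
\[
\EE_{x\sim\rho}\,
\mathrm{D}_{\mathrm{TV}}\big(\hat\pi_{T+1}(\cdot|x),\pi^*(\cdot|x)\big)
\le e^{-\gamma\Delta}\,\EE_{x\sim\rho}\frac{1}{\piref(y_x^*|x)}+S .
\]
Moreover, $\gamma\ge T/(4\beta(1-\alpha))$ once $T\ge1/(1-\alpha)$.
\end{theorem}

This is the exponential rate of \citet{he}, who absorb the factor involving
$\piref$ into the exponent.

We finally turn to the statement as printed in \citet{he}. Its coefficient is
\[
\kappa_t=\sup_{x,y}\frac{\pi^*_{T+1}(y|x)\,\hat\pi_{T+1}(y|x)}{\pi_t(y|x)^2},
\]
which is \eqref{eq:kappa} restricted to $y=y'$. Their proof uses it to change
the law of two \emph{independent} responses, drawn from $\pi^*_{T+1}$ and
$\hat\pi_{T+1}$. The density ratio in that step is bounded by $\bar\kappa_t$,
and not in general by $\kappa_t$. Let $S^\circ$ denote $S$ with $\kappa_t$ in
place of $\bar\kappa_t$.

\begin{proposition}[The printed statement]\label{prop:printed}
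\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In \eqref{eq:main} and in Theorem~\ref{thm:tv}, $S$ may be replaced by
$e^{R/\beta}S^\circ$. It may be replaced by $3S^\circ$ whenever
$S^\circ\le e^{-2R/\beta}$, which holds on $\cA$ for all sufficiently large
$N$.
\item Suppose that Assumptions~\ref{as:real} and~\ref{as:bound} hold at every
member of $\Pi$, as in \citet{he}. Then $r^*(x,\cdot)$ is constant for each
$x$. In particular, \eqref{eq:original} holds with $\kappa_t$ for all
$N,T\ge1$.
\item Under the hypotheses of Theorem~\ref{thm:main}, $S$ cannot be replaced
in \eqref{eq:main}, for all $N$, by $CS^\circ$ with $C$ independent of $\beta$.
\end{enumerate}
\end{proposition}

\begin{remark}
Our hypotheses do not have the degeneracy in (b). Take any $r^*$, with $\cY$
finite and $\rho$ of full support. Let $\Pi$ consist of the $T+1$ policies
that would be fitted with exact rewards, and take $R$ large enough. Both
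assumptions hold as long as the run follows this noiseless path. By
Lemma~\ref{lem:mle}, it does so with probability tending to one as
$N\to\infty$, since each wrong candidate has a fixed positive error while
$\varepsilon\to0$.
\end{remark}

\section{Conclusions and Future Work}

Both guarantees for APO with the DPO loss follow from one exchange identity
and an elementary likelihood bound. Working directly with the gap also shows
that the errors of the individual fits are averaged. It would be useful to
understand how momentum affects the coefficients $\bar\kappa_t$, since they
carry its remaining statistical cost.

\noindent\textbf{Limitation.}
Like the original theorem, ours assumes a finite class and exact minimization.
Its constant is exponential in $R$, and its coverage coefficients depend on
the run. We do not treat the extension to general preferences in the appendix
of \citet{he}.

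\appendix

\section{Related Work}

\subsection{Theory of Preference Optimization}

The algorithm, Theorem~\ref{thm:dynamics}, the noiseless policy and the form
of the two guarantees are due to \citet{he}. We know of no other proof of
their theorem. They relate their assumptions to those of \citet{rosset}, who
also measure coverage on pairs of responses.

The earlier argument closest to ours is that of \citet{xiong}. They decompose
the KL-regularized value of a Gibbs policy into reward errors and a policy
optimization error, and then evaluate the latter. Our inequality
\eqref{eq:jensen} could also be assembled from those two lemmas and the Gibbs
variational principle, so we do not claim it as new. The identity
\eqref{eq:key} reaches it in one step, without regularized values. It also
retains the exponential moment that gives Theorem~\ref{thm:tv}. Cancelling
partition functions on pairs of responses is the device behind DPO
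\citep{rafailov} and REBEL \citep{rebel}.

Several recent papers study neighboring problems. \citet{kim} show how
coverage improves during on-policy DPO with a fixed regularized target.
\citet{huang} and \citet{zhang} prove final-policy guarantees for methods that
learn from reward feedback and reset their reference policy. \citet{wang}
study momentum for natural policy gradients with verifiable rewards.

\subsection{Proof Techniques}

The tools we use are classical. The ratio in \eqref{eq:swap} is the one that
governs exchange moves in parallel tempering \citep{geyer}. Applying Jensen's
inequality to an exact exponential identity is familiar from
\citet{jarzynski}. That KL-regularized iterations average their errors was
shown for approximate dynamic programming by \citet{azar} and
\citet{vieillard}. The proof of Lemma~\ref{lem:mle} is the standard
square-root likelihood ratio argument \citep{wong,geer}, which is especially
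short for a finite class and pairwise comparisons.

\section{Proof of Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:dynamics}}\label{app:dynamics}

\begin{proof}
Let $d_t=\beta\log(\hat\pi_{t+1}/\hat\pi_t)=r_t+\beta\log(\pi_t/\hat\pi_t)$
and $d_{-1}=0$. The extrapolation step gives
$\partial d_t=\partial r_t+\alpha\,\partial d_{t-1}$, so
$\partial d_t=\sum_{i\le t}\alpha^{t-i}\partial r_i$. Summing over $t\in[T]$
and dividing by $\beta$ yields
$\partial\log(\hat\pi_{T+1}/\piref)=\sum_i\eta_i\,\partial r_i$, which is the
claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The only probabilistic input is the following lemma, which we prove in
Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, we have
$\|\partial(r^*-r_t)\|_{\mu_t}\le\varepsilon$ for every $t\in[T]$ at which
Assumptions~\ref{as:real} and~\ref{as:bound} hold.
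\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run in $\cA$ on which the conclusion of Lemma~\ref{lem:mle} holds. Write
\[
p=\hat\pi_{T+1},\qquad q=\pi^*_{T+1},\qquad
\nu(x,y,y')=\rho(x)q(y|x)p(y'|x),\qquad
U=\sum_{t=0}^T\eta_t\,\partial(r^*-r_t).
\]
By Theorem~\ref{thm:dynamics}, $U=\partial\log(q/p)$. In other words, the
weight $e^{-U}$ exchanges the two policies:
\begin{equation}\label{eq:swap}
q(y|x)\,p(y'|x)\,e^{-U(x,y,y')}=p(y|x)\,q(y'|x).
\end{equation}
We have $q=\piref\,e^{-\gamma g}/Z$, and the normalizer satisfies
$Z(x)\ge\piref(y_x^*|x)$ because $g(x,y_x^*)=0$. Multiplying \eqref{eq:swap}
by $e^{\gamma g(x,y')}$ and summing over $y,y'$ gives
\begin{equation}\label{eq:key}
\EE_\nu\big[e^{\gamma g(x,y')-U}\,\big|\,x\big]
=\sum_{y'}q(y'|x)\,e^{\gamma g(x,y')}
=\frac1{Z(x)}\le\frac1{\piref(y_x^*|x)}.
\end{equation}
Take logarithms, apply Jensen's inequality and average over $x$:
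\begin{equation}\label{eq:jensen}
\gamma\,\Gap(p)\le L+\EE_\nu U .
\end{equation}
Since $\nu\le\bar\kappa_t\mu_t$ pointwise, the triangle inequality and
Lemma~\ref{lem:mle} give
\begin{equation}\label{eq:transfer}
\EE_\nu|U|\le\|U\|_\nu
\le\sum_t\eta_t\sqrt{\bar\kappa_t}\,\|\partial(r^*-r_t)\|_{\mu_t}
\le\varepsilon\sum_t\eta_t\sqrt{\bar\kappa_t}\le S,
\end{equation}
where the last step uses $\eta_t\le1/(\beta(1-\alpha))$ and Cauchy--Schwarz.
Together, \eqref{eq:jensen} and \eqref{eq:transfer} prove \eqref{eq:sharp}.

It remains to deduce \eqref{eq:main}. If $\gamma\ge1$, then \eqref{eq:jensen}
gives $\Gap(p)\le L/\gamma+\EE_\nu|U|$. If $\gamma<1$, then
$\Gap(p)\le2\le2/\gamma$. In both cases $\Gap(p)\le(L+2)/\gamma+S$. Next,
$\eta_t+\eta_{T-t}\ge\eta_0$ for every $t$, so $2\gamma\ge(T+1)\eta_0$. Also
$1=(1-\alpha)\beta\eta_0+\alpha^{T+1}$ and
$\alpha^{T+1}\le\beta\eta_0/(T+1)$. Hence
\begin{equation}\label{eq:gamma}
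\frac1\gamma\le\frac{2}{(T+1)\eta_0}
\le\frac{2\beta}{T+1}\Big(1-\alpha+\frac1{T+1}\Big),
\end{equation}
and \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv}}

\begin{proof}
The expected TV distance equals $\nu(y'\ne y_x^*)$. Since $1\le e^{-U}+|U|$,
Assumption~\ref{as:gap} gives
\[
\ind\{y'\ne y_x^*\}\le e^{-\gamma\Delta}\,e^{\gamma g(x,y')-U}+|U|.
\]
Take expectations under $\nu$ and apply \eqref{eq:key} and
\eqref{eq:transfer}. The lower bound on $\gamma$ follows from
\eqref{eq:gamma}.
\end{proof}

\section{Proof of the Lemma in Appendix~\ref{app:proofs}}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
Condition on the history before iteration $t$. This fixes $\pi_t$ and decides
whether the two assumptions hold at $t$; suppose that they do. Put
$u=\partial r^*$. Fix $\pi\in\Pi$ such that $v=\partial r_\pi$ satisfies
$\|u-v\|_{\mu_t}>\varepsilon$. By Assumption~\ref{as:real},
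$u=\partial r_{\pi'}$ for some $\pi'\in\Pi$. By Assumption~\ref{as:bound},
both $u$ and $v$ therefore take values in $[-2R,2R]$.

The algorithm can select $\pi$ only if its loss is at most that of $\pi'$,
that is, only if
\[
\prod_{i=1}^N\sqrt{\sigma(v(z_i))/\sigma(u(z_i))}\ge1 .
\]
The records $z_i$ are independent with law $2\sigma(u)\mu_t$. By Markov's
inequality, this event has probability at most
\[
\Big(2\,\EE_{\mu_t}\sqrt{\sigma(u)\sigma(v)}\Big)^N
=\Big(1-\big\|\sqrt{\sigma(u)}-\sqrt{\sigma(v)}\big\|_{\mu_t}^2\Big)^N
\le\exp\Big(-\frac{N\varepsilon^2}{64e^{4R}}\Big)
=\frac{\delta}{(T+1)|\Pi|}.
\]
The first equality uses $\EE_{\mu_t}\sigma(u)=\EE_{\mu_t}\sigma(v)=1/2$, which
holds because exchanging $y$ and $y'$ preserves $\mu_t$ and negates $u$ and
$v$. The inequality uses the mean value theorem with
$(\sqrt\sigma)'(s)=\frac12\sqrt{\sigma(s)}\,\sigma(-s)
\ge\frac12\sigma(s)\sigma(-s)\ge e^{-|s|}/8$.
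A union bound over $\pi\in\Pi$ and $t\in[T]$ finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:printed}}

Theorems~\ref{thm:main} and~\ref{thm:tv} do not depend on this appendix. We
keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of (a)]
Since $p\in\Pi$, Assumption~\ref{as:bound} gives
$p(y'|x)/\pi_t(y'|x)\le e^{2R/\beta}p(y|x)/\pi_t(y|x)$. Thus
$\bar\kappa_t\le e^{2R/\beta}\kappa_t$ and $S\le e^{R/\beta}S^\circ$.

For the second claim, note that both proofs use $S$ only as an upper bound on
$\EE_\nu|U|$. By \eqref{eq:swap}, with $x$ suppressed,
\[
q(y)p(y')=e^{U/2}\sqrt{p(y)q(y)\,p(y')q(y')}
\le e^{U/2}\kappa_t\,\pi_t(y)\pi_t(y').
\]
So $\nu\le e^{1/2}\kappa_t\mu_t$ on $\{U\le1\}$, and the computation in
\eqref{eq:transfer} gives $\|U\ind\{U\le1\}\|_\nu\le e^{1/4}S^\circ$. Since
$|U|\le|U|\ind\{U\le1\}+U^2$, we obtain
\[
\EE_\nu|U|\le e^{1/4}S^\circ+S^2
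\le\big(e^{1/4}+e^{2R/\beta}S^\circ\big)S^\circ .
\]
This is at most $3S^\circ$ when $S^\circ\le e^{-2R/\beta}$. Finally, on $\cA$,
\[
\frac{pq}{\pi_t^2}
=\Big(\frac{p}{\pi_t}\Big)^2\cdot\frac{\pi_0}{p}\cdot\frac{q}{\piref}
\le e^{3R/\beta+2\gamma}.
\]
The right side does not depend on $N$, so $S^\circ\to0$ uniformly on $\cA$ as
$N\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\pi\in\Pi$. Applying realizability $k$ times shows that
$\pi^{(k)}\propto\pi\,e^{kr^*/\beta}$ lies in $\Pi$. Boundedness then gives
$k|\partial r^*|=|\beta\,\partial\log(\pi^{(k)}/\pi)|\le2R$ for every $k$.
Hence $\partial r^*=0$, and every policy has gap zero.
\end{proof}

\begin{proof}[Proof of (c)]
Take one prompt, $\cY=\{0,1\}$ and $r^*(y)=y$. Let $\pi^{[s]}$ be the policy
that returns $1$ with probability $\sigma(s/\beta)$. Set
\[
\piref=\pi^{[0]},\qquad
\Pi=\big\{\pi^{[s]}:s\in\{1,0,-2,-3,-7\}\big\},\qquad
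\alpha=\tfrac12,\qquad T=N=1,\qquad\delta=\tfrac15 .
\]
Because $\log\sigma$ is $1$-Lipschitz, boundedness holds for all pairs in
$\Pi$ with $R=8$, whatever the value of $\beta$.

With probability at least $1/4>\delta$, each of the two iterations draws a
pair of identical responses. All candidates then have the same loss. Let the
ties be broken by $\hat\pi_1=\pi^{[-2]}$ and $\hat\pi_2=\pi^{[-7]}$. Then
$\pi_1=\pi^{[-3]}\in\Pi$. Realizability at $\pi_0$ and $\pi_1$ asks for
$\pi^{[1]}$ and $\pi^{[-2]}$, so this run lies in $\cA$.

Here $p=\pi^{[-7]}$ and $q=\pi^{[5/2]}$, so $p(0)q(0)\le e^{-5/(2\beta)}$ and
$p(1)q(1)\le e^{-7/\beta}$. For $t=0,1$ we have $\pi_t(0)\ge1/2$ and
$\pi_t(1)\ge e^{-3/\beta}/2$. Therefore $\kappa_t\le4e^{-1/\beta}$. As
$\beta\to0$, the first term of \eqref{eq:main} is $O(\beta)$ and
$S^\circ=O(e^{-1/(2\beta)}/\beta)\to0$, whereas
$\Gap(p)=\sigma(7/\beta)\to1$.
\end{proof}

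\end{document}
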